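\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\exc}{\mathcal{E}_{Z_0}}
\newcommand{\hh}{\widehat{h}_n}
\newcommand{\hR}{\widehat{R}_n}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf A short proof of the oracle inequality for penalized deep neural networks under weak dependence}
\author{Claude}
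\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
This paper gives a short, self-contained proof of the oracle inequality of Kengne and Wade for sparse-penalized deep neural networks trained on a $\psi$-weakly dependent process. The proof compares the penalty with a single threshold and then computes a second moment. It needs no Bernstein inequality, no peeling and no entropy bound for the clipped norm. It also gives more: the leading constant is $1$, and the remainder is of order $n^{-1/2}$ up to logarithms. The companion inequality, stated by these authors under $\theta_\infty$-weak dependence, is shown to be false as it stands, and a corrected version is proved.

\medskip

\noindent{\em Keywords:} Deep neural networks, clipped $L_1$ penalty, weak dependence, oracle inequality, exponential weights.

\section{Introduction}

A sparsity penalty lets a deep neural network (DNN) choose its own number of active weights. For the clipped $L_1$ penalty of \cite{zhang}, oracle inequalities were obtained in \cite{ohn} for independent data, in \cite{kurisu} for $\beta$-mixing time series, and in \cite{KWsparse} for regression and classification under $\psi$-weak dependence. Kengne and Wade \cite{KW} then treated general Lipschitz losses. Their result is the subject of this paper.

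\medskip

Let $Z_1,\ldots,Z_n$ be observed from a stationary process $Z_t=(X_t,Y_t)$, $t\in\Z$, with values in $\cZ=\mathcal X\times\mathcal Y\subset\R^d\times\R$. Given a loss $\ell:\R\times\mathcal Y\to[0,\infty)$, the risk, empirical risk and excess risk of a predictor $h$ are
\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \hR(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i),\qquad \exc(h)=R(h)-R(h^*),
\]
where $h^*$ minimizes $R$ among measurable maps from $\mathcal X$ to $\mathcal Y$. Let $\cH_n$ be the class of networks of Section \ref{sec:dnn}, and $\theta(h)$ the parameter vector of $h\in\cH_n$. For $\lambda_n,\tau_n>0$, the sparse-penalized DNN (SPDNN) predictor is any measurable choice of
\begin{equation}\label{est}
\hh\in\argmin_{h\in\cH_n}\big[\hR(h)+J_n(h)\big],\qquad J_n(h)=\lambda_n\sum_j\Big(\frac{|\theta_j(h)|}{\tau_n}\wedge1\Big).
\end{equation}
An oracle inequality compares its excess risk with
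\[
I_n=\inf_{h\in\cH_n}\big[\exc(h)+J_n(h)\big].
\]

Theorem 5.1 of \cite{KW} gives the bound $2I_n\vee C_\mu\rho_n$ under $\psi$-weak dependence, where $\rho_n$ has order $n^{-(\mu+1)/(2\mu+3)}$ and $\mu$ measures the dependence. Its proof cuts $\cH_n$ into dyadic shells according to the penalty and covers each shell with the clipped-norm entropy bound of \cite{ohn}. It then applies the Bernstein inequality of Doukhan and Neumann \cite{DN}, sums over the shells and integrates the tail over three ranges. Later oracle inequalities for this estimator assume strong mixing \cite{KWmixing}, or take a Bernstein inequality for all bounded measurable functions as a hypothesis \cite{KWgeneral}. We know of no other proof under the assumptions of \cite{KW}.

One further point has to be dealt with. Weak dependence controls a function of the data through its Lipschitz constant, which for a network of $\cH_n$ may be as large as $\exp(C\log^2n)$. This factor is missing from the concentration bounds used in \cite{KW}. It turns out to cost only logarithms under $\psi$-weak dependence, but it invalidates the $\theta_\infty$ result.

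\medskip

The contributions are the following.
\begin{itemize}
\item[(i)] \textbf{A generalization bound from convexity and a second moment.} Theorem \ref{thm:gen} is derived directly from the covariance inequality that defines $\psi$-weak dependence.
\item[(ii)] \textbf{The oracle inequality under $\psi$-weak dependence.} Two cases suffice. If $J_n(h)\ge\lambda_n$, the penalty already pays for the complexity of the \emph{whole} class. If $J_n(h)<\lambda_n$, the network is nearly constant. This proves \cite[Theorem 5.1]{KW} in a stronger form, with no added assumption (Theorem \ref{thm:main}). The complete argument occupies Sections \ref{pf:lem}--\ref{pf:main}.
\item[(iii)] \textbf{The $\theta_\infty$ case.} A counterexample refutes \cite[Theorem 5.2 and Corollary 5.3]{KW}. The inequality of that theorem is recovered when the dependence condition is placed on the losses. This part is not used in (i) or (ii).
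\end{itemize}

The convexity argument in (i) is the analysis of exponential weights \cite{LW}, used to bound generalization errors as in \cite{LN}. Delaying the weights to handle dependent data is due to \cite{AD,CMS,ACN}, the closest earlier works in method. They assume mixing in total variation, or an almost sure bound on conditional expected losses. What is added here is a partition of unity that makes a covariance inequality sufficient, and the dichotomy in (ii).

\medskip

Sections \ref{sec:ass} and \ref{sec:dnn} fix the assumptions and the networks. The generalization bound is stated in Section \ref{sec:gen} and the oracle inequalities in Section \ref{sec:oracle}. All proofs are in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:ass}

For a vector, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_1$ the sum of the absolute values. Lipschitz constants on $\cZ^u$ refer to the distance $\sum_{i\le u}\|z_i-z_i'\|$. The letter $C$ denotes constants that do not depend on $n$. We write $a_n\lesssim b_n$ for $a_n\le Cb_n$, and $a_n\asymp b_n$ when also $b_n\lesssim a_n$. The sample size $n$ is always taken large enough.

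A quantity is called \emph{moderate} if it is at most $\exp(C\log^2n)$. The sum and the product of two moderate quantities are moderate.

\begin{Def}[\cite{DL}, in the form used in \cite{KW}]\label{def:wd}
The process $(Z_t)$ is $\psi$-weakly dependent, with coefficients $(\epsilon(r))_{r\ge0}$ decreasing to $0$, if
\[
\big|\cov\big(g_1(Z_{s_1},\ldots,Z_{s_u}),g_2(Z_{t_1},\ldots,Z_{t_v})\big)\big|\le\psi(\lip(g_1),\lip(g_2),u,v)\,\epsilon(r)
\]
whenever $g_1,g_2$ are bounded and $1$-Lipschitz and $s_1\le\cdots\le s_u\le s_u+r\le t_1\le\cdots\le t_v$. Here $\psi(a,b,u,v)$ is one of $vb$, $ua+vb$, $uvab$ and $ua+vb+uvab$.
\end{Def}

The assumptions are those of \cite{KW}, except that $\sigma$ and $\ell$ need not be globally bounded.
\begin{itemize}
\item[\textbf{(A1)}] The activation function $\sigma:\R\to\R$ is $C_\sigma$-Lipschitz.
\item[\textbf{(A2)}] The loss is $\mathcal K_\ell$-Lipschitz in each argument, and $M_n=\sup_{h\in\cH_n}\sup_{(x,y)\in\cZ}\ell(h(x),y)<\infty$.
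\item[\textbf{(A3)}] The process is stationary, ergodic and $\psi$-weakly dependent, and for some $\kappa_1,\kappa_2,\mu\ge0$,
\[
\sum_{j\ge0}(j+1)^k\epsilon(j)\le\kappa_1\kappa_2^k(k!)^\mu\qquad\text{for all }k\ge0.
\]
\item[\textbf{(A4)}] The process is bounded, stationary and ergodic, and its $\theta_\infty$-coefficients are bounded. That is, there is a constant $\mathcal C$ such that, for all $k$, all $0<j_1<\cdots<j_k$ and all bounded $1$-Lipschitz $g:\cZ^k\to\R$,
\begin{equation}\label{theta}
\big|\E[g(Z_{j_1},\ldots,Z_{j_k})\mid Z_t,\,t\le0]-\E\,g(Z_{j_1},\ldots,Z_{j_k})\big|\le\mathcal C\quad\text{a.s.}
\end{equation}
\end{itemize}

\section{Deep Neural Networks}\label{sec:dnn}

A network with $L\ge1$ hidden layers is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ from $\R^d$ to $\R$, where $A_j(x)=W_jx+\mathbf b_j$ and $\sigma$ acts on each coordinate. Its architecture is the list of the sizes of its layers, and $\theta(h)$ collects the entries of all the $W_j$ and $\mathbf b_j$. Let $\cH_\sigma(L,N,B)$ consist of the networks with at most $L$ hidden layers, each of size at most $N$, and with $\|\theta(h)\|\le B$. For a fixed $F>0$, put
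\[
\cH_n=\big\{h\in\cH_\sigma(L_n,N_n,B_n):\ |h|\le F\text{ on }\mathcal X\big\},
\]
where throughout, for some $\nu_1,\nu_2>0$,
\[
1\le L_n\lesssim\log n,\qquad 1\le N_n\lesssim n^{\nu_1},\qquad 1\le B_n\lesssim n^{\nu_2}.
\]
The largest number of parameters of such a network is $P_n\lesssim N_n^2\log n$. Since the zero network is in $\cH_n$, \textbf{(A2)} shows that the constant $M=1\vee\sup\{\ell(u,y):|u|\le F,\ y\in\mathcal Y\}$ is finite. Clearly $M_n\le M$.

The following crude estimates are standard (compare \cite{ohn}); a proof is included.

\begin{lem}\label{lem:net}
Assume \textbf{(A1)}.
\begin{itemize}
\item[\rm(i)] $\sup_{h\in\cH_n}\lip(h)$ is moderate. If $J_n(h)<\lambda_n$ and $C_\sigma\tau_n\le1$, then $\lip(h)\le C_\sigma\tau_n^2$.
\item[\rm(ii)] For every $k\ge0$, the networks of $\cH_\sigma(L_n,N_n,B_n)$ with at most $k$ nonzero parameters can be split into at most $\exp(C(k+1)\log^2n)$ groups, such that two networks of one group differ by at most $1/n$ on $\{\|x\|\le n\}$. The constant $C$ does not depend on $k$.
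\end{itemize}
\end{lem}

\section{Generalization bound under $\psi$-weak dependence}\label{sec:gen}

The dependence enters the bound through the delay
\[
q=\big\lceil\lceil\log^2n\rceil^{\mu}\log n\big\rceil\asymp(\log n)^{2\mu+1}.
\]

\begin{thm}\label{thm:gen}
Assume \textbf{(A3)}. Let $\mathcal G_n$ be a class of functions from $\cZ$ to $[0,1]$ such that $\sup_{f\in\mathcal G_n}\lip(f)$ is moderate. Let $f_1,\ldots,f_m\in\mathcal G_n$, with $2\le m\le e^n$, be such that every $f\in\mathcal G_n$ is uniformly within $C/n$ of some $f_a$ on $\cZ_n=\{z\in\cZ:\|z\|\le n\}$. Then
\[
\sup_{f\in\mathcal G_n}\Big[\E f(Z_0)-\frac1n\sum_{i=1}^nf(Z_i)\Big]\le2\sqrt{\frac{q\log m}{n}}+V_n,
\]
where $V_n\ge0$ is a random variable with $\E V_n\lesssim\sqrt{q/n}$.
\end{thm}

The size $m$ of the class affects the deterministic term but not the bound on $\E V_n$. This is why no tail estimate will be needed.

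\section{Oracle inequalities for the SPDNN predictor}\label{sec:oracle}

In both theorems of this section, $\lambda_n\asymp(\log n)^{\nu_3}n^{-\nu_4}$ with $\nu_3,\nu_4>0$. The rate in \cite[Theorem 5.1]{KW} is
\begin{equation}\label{rho}
\rho_n=\Big(\frac{C_{1,n}}{2C_{2,n}^{1/(\mu+2)}}\Big)^{\frac{\mu+2}{2\mu+3}}n^{-\frac{\mu+1}{2\mu+3}}=c\,M_n\,n^{-\frac{\mu+1}{2\mu+3}}.
\end{equation}
Here $C_{1,n}$ and $C_{2,n}$ are fixed positive multiples of $M_n^2$ and $M_n$, so that $c>0$ is a constant; its value will play no role. The condition imposed there on the clipping threshold is
\begin{equation}\label{tau}
\tau_n\le\frac{\rho_n}{4\mathcal K_\ell(L_n+1)((N_n+1)B_n)^{L_n+1}}.
\end{equation}

\begin{thm}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)}, $\nu_1+\nu_4<1/2$ and $\tau_n\to0$. Then, for all large $n$,
\begin{equation}\label{sharp}
\E\big[\exc(\hh)\big]\le I_n+C\Big(\frac{(\log n)^{\mu+1}}{\sqrt n}+\tau_n^2\Big).
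\end{equation}
In particular, if $\nu_1+\nu_2+\nu_4<1/(\mu+2)$ and \eqref{tau} holds, then for all large $n$,
\begin{equation}\label{KWbound}
\E\big[\exc(\hh)\big]\le2I_n\vee\rho_n.
\end{equation}
\end{thm}

\begin{rmrk}\label{rem:as}
Inequality \eqref{KWbound} is \cite[Theorem 5.1]{KW}, with $C_\mu=1$. The statement there is printed without the expectation sign, although it is the expectation that its proof bounds. The inequality without expectation is also true, almost surely for all $n$ beyond a random index; see Section \ref{pf:as}.
\end{rmrk}

We turn to $\theta_\infty$-weak dependence. Theorem 5.2 of \cite{KW} asserts that $\E[\exc(\hh)]\lesssim I_n\vee n^{-2\nu_6}$ under \textbf{(A1)}, \textbf{(A2)} and \textbf{(A4)}, provided that
\begin{equation}\label{nus}
\nu_1+\nu_2+\nu_4+2\nu_6<\nu_5<1-2\nu_6\quad\text{and \eqref{tau} holds with $n^{-2\nu_6}$ in place of $\rho_n$.}
\end{equation}
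We take $\nu_6>0$, the assertion being trivial otherwise. In fact, these assumptions do not even ensure consistency.

\begin{prop}\label{prop:counter}
Let $\mathcal X=\mathcal Y=[-1,1]$, $F=1$, $\sigma(u)=(-1)\vee(u\wedge1)$ and $\ell(u,y)=(u-y)^2\wedge4$. Let $L_n=\lceil\log n\rceil$, $N_n=n^{\nu_1}$ and $B_n=n^{\nu_2}$ with any $\nu_1,\nu_2>0$. There is a process satisfying \textbf{(A4)}, with $h^*=0$ and $I_n=0$, such that for all $\tau_n>0$ and all $\lambda_n=o(1/\log n)$,
\[
\limsup_{n\to\infty}\E\big[\exc(\hh)\big]\ge1/8.
\]
\end{prop}

Since $h^*=0$ is smooth, this also contradicts the rate in \cite[Corollary 5.3]{KW}. The proof in \cite{KW} treats sums of losses as if they were $1$-Lipschitz test functions. Stated as a hypothesis, this reads as follows.
\begin{itemize}
\item[\textbf{(A4$'$)}] The process is bounded and stationary, and \eqref{theta} holds for the functions $g=\sum_{i=1}^k\ell(h(x_i),y_i)$, with one constant $\mathcal C$ for all $k$, $n$ and $h\in\cH_n$.
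\end{itemize}
It is satisfied, for example, by bounded stationary processes with summable $\phi$-mixing coefficients.

\begin{thm}\label{thm:theta}
Assume \textbf{(A1)}, \textbf{(A2)}, \textbf{(A4$'$)} and \eqref{nus}. Then $\E[\exc(\hh)]\le I_n+Cn^{-2\nu_6}$ for all large $n$.
\end{thm}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:net}}\label{pf:lem}

(i) A network with $L$ hidden layers has $\lip(h)\le C_\sigma^L\prod_{j\le L+1}w_j$, where $w_j\le(N_n\vee d)B_n$ is the largest absolute row sum of $W_j$. This bound is moderate. If $J_n(h)<\lambda_n$, no parameter reaches $\tau_n$ in absolute value. Hence $w_j\le\|\theta(h)\|_1=\tau_nJ_n(h)/\lambda_n<\tau_n$, and $\lip(h)\le\tau_n(C_\sigma\tau_n)^L\le C_\sigma\tau_n^2$.

(ii) Put $D=(1+C_\sigma+|\sigma(0)|)((N_n\vee d)+1)B_n$, and let $\|x\|\le n$. By induction on $j$, the outputs of layer $j$ are bounded by $nD^j$, and they move by at most $jnD^j\delta$ when each parameter moves by at most $\delta$ within $[-B_n,B_n]$. Take $1/\delta=(L_n+1)n^2D^{L_n+1}$. Group the networks by their architecture, the positions of their nonzero parameters, and the cell of a grid of mesh $\delta$ containing each of these parameters. There are at most $(N_n+1)^{L_n}(P_n+1)^k(2B_n/\delta+1)^k\le\exp(C(k+1)\log^2n)$ groups. \qed

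\subsection{Proof of Theorem \ref{thm:gen}}\label{pf:gen}

We use two consequences of \textbf{(A3)}. First, Definition \ref{def:wd} with $r=0$ gives $\mathrm{Var}(\|Z_0\|\wedge b)\le3\epsilon(0)$ for every $b>0$. By Fatou's lemma, $\E(\|Z_0\|-\|Z'\|)^2<\infty$ for an independent copy $Z'$ of $Z_0$, and so $\E\|Z_0\|<\infty$. Second, with $k=\lceil\log^2n\rceil$ we have $\epsilon(q)\le\kappa_1(\kappa_2k^\mu/q)^k\le\kappa_1(\kappa_2/\log n)^k$. Therefore
\begin{equation}\label{fast}
Q\,\epsilon(q)\to0\qquad\text{for every moderate }Q.
\end{equation}

\noindent\textbf{Step 1: a smoothed histogram.}
Let $Q\ge1$ be a moderate bound on the Lipschitz constants in $\mathcal G_n$, and let $\delta=1/(nQ)$. Choose $z_1,\ldots,z_K\in\cZ_n$ such that every point of $\cZ_n$ is within $\delta$ of one of them, with $K\le(2n/\delta+1)^{d+1}$. Define $\varphi:\cZ\to[0,1]^K$ by
\[
\varphi_j(z)=\frac{(2\delta-\|z-z_j\|)_+}{\delta\vee\sum_{l=1}^K(2\delta-\|z-z_l\|)_+}.
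\]
Then $\|\varphi\|_1\le1$, with equality on $\cZ_n$. As a map into $(\R^K,\|\cdot\|_1)$, $\varphi$ is Lipschitz with constant $\Gamma=K(K+1)/\delta$. Both $K$ and $\Gamma$ are moderate.

Put $v_a=(f_a(z_j))_{j\le K}\in[0,1]^K$. Since $\varphi_j$ vanishes outside the ball of radius $2\delta$ around $z_j$, for each $f\in\mathcal G_n$ there is an index $a$ with $|f(z)-\langle v_a,\varphi(z)\rangle|\le C/n+\ind\{\|z\|>n\}$ on $\cZ$. Set
\[
g(z)=\E\varphi(Z_0)-\varphi(z),\qquad S_i=g(Z_1)+\cdots+g(Z_i),\qquad S_i=0\ \text{ for }i\le0.
\]
As $P(\|Z_0\|>n)\lesssim1/n$, the supremum in the theorem is at most
\begin{equation}\label{step1}
\frac1n\max_{a\le m}\langle v_a,S_n\rangle+e_n,\qquad\text{where }e_n=\frac Cn+\frac1n\sum_{i=1}^n\ind\{\|Z_i\|>n\}\ \text{ and }\ \E e_n\lesssim\frac1n.
\end{equation}

\noindent\textbf{Step 2: convexity.}
Let $\eta=\sqrt{\log m/(qn)}\le1$ and
\[
\Phi(s)=\frac1\eta\log\sum_{a=1}^me^{\eta\langle v_a,s\rangle},\qquad s\in\R^K.
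\]
Give $v_a$ a probability proportional to $e^{\eta\langle v_a,s\rangle}$. The gradient of $\Phi$ at $s$ is the mean of this law on $[0,1]^K$, and the Hessian is $\eta$ times its covariance matrix. So $\Phi$ is convex, $\nabla\Phi\in[0,1]^K$, and
\begin{equation}\label{smooth}
\|\nabla\Phi(s)-\nabla\Phi(s')\|\le\frac\eta4\|s-s'\|_1.
\end{equation}
Put $\xi_i=\langle\nabla\Phi(S_{i-q}),g(Z_i)\rangle\in[-1,1]$ and $T_i=\xi_1+\cdots+\xi_i$, with $T_i=0$ for $i\le0$. By convexity, \eqref{smooth} and $\|g\|_1\le2$,
\[
\Phi(S_i)-\Phi(S_{i-1})\le\langle\nabla\Phi(S_i),g(Z_i)\rangle\le\xi_i+\eta q.
\]
Summing over $i$ gives
\begin{equation}\label{step2}
\max_{a\le m}\langle v_a,S_n\rangle\le\Phi(S_n)\le\frac{\log m}{\eta}+\eta qn+T_n=2\sqrt{qn\log m}+T_n.
\end{equation}

\noindent\textbf{Step 3: a second moment.}
We have $T_i^2-T_{i-1}^2\le2T_i\xi_i\le2T_{i-q}\xi_i+2q$. The term $T_{i-q}\xi_i$ is zero for $i\le q$. For $q<i\le n$, since $g(Z_i)$ is centered,
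\[
\E[T_{i-q}\xi_i]=\sum_{j=1}^K\cov\big(T_{i-q}\,\partial_j\Phi(S_{i-q}),\ g_j(Z_i)\big).
\]
As functions of the sample, each $S_t$ is $\Gamma$-Lipschitz for $\|\cdot\|_1$. By \eqref{smooth}, each $\partial_j\Phi(S_t)$ is then $\Gamma/4$-Lipschitz and each $\xi_t$ is $2\Gamma$-Lipschitz. Thus both arguments of the covariance are bounded and $3n\Gamma$-Lipschitz, and the first depends only on $Z_1,\ldots,Z_{i-q}$. Divide both by $3n\Gamma$ and apply Definition \ref{def:wd}, in which $\psi\le3n$. By \eqref{fast}, for large $n$,
\[
|\E[T_{i-q}\xi_i]|\le K(3n\Gamma)^2\,3n\,\epsilon(q)\le1.
\]
Hence $\E T_n^2\le2n(q+1)$. In view of \eqref{step1} and \eqref{step2}, the theorem holds with $V_n=e_n+|T_n|/n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Write $\Delta(h)=R(h)-\hR(h)$. Suppose that a random variable $W$ satisfies
\begin{equation}\label{W}
\Delta(h)\le J_n(h)+W\qquad\text{for all }h\in\cH_n.
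\end{equation}
Then \eqref{est} gives the usual comparison: for every fixed $h\in\cH_n$,
\begin{equation}\label{basic}
R(\hh)\le\hR(\hh)+J_n(\hh)+W\le\hR(h)+J_n(h)+W.
\end{equation}
Taking expectations and then the infimum over $h$ yields $\E[\exc(\hh)]\le I_n+\E W$. It remains to find $W$.

\medskip

\noindent\textbf{Case 1: $J_n(h)\ge\lambda_n$.}
By Lemma \ref{lem:net} with $k=P_n$, Theorem \ref{thm:gen} applies to the whole class of functions $\ell(h(x),y)/M$, $h\in\cH_n$, with $\log m\lesssim n^{2\nu_1}\log^3n$. Since $\nu_1+\nu_4<1/2$, we have $2M\sqrt{q\log m/n}\le\lambda_n$ for large $n$. Thus $\Delta(h)\le J_n(h)+MV_n$.

\medskip

\noindent\textbf{Case 2: $J_n(h)<\lambda_n$.}
Fix $x_0\in\mathcal X$. By Lemma \ref{lem:net}(i), $h(x)$ is within $C_\sigma\tau_n^2\|x-x_0\|$ of the constant $h(x_0)\in[-F,F]$. Theorem \ref{thm:gen} applies to the functions $\ell(u,y)/M$, $|u|\le F$, with $m=n$ equally spaced values of $u$. Calling its remainder $V_n'$, we get
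\[
\Delta(h)\le W'\coloneqq2M\sqrt{\frac{q\log n}{n}}+MV_n'+\mathcal K_\ell C_\sigma\tau_n^2\Big(\E\|X_0-x_0\|+\frac1n\sum_{i=1}^n\|X_i-x_0\|\Big).
\]

So \eqref{W} holds with $W=MV_n+W'$, and $\E W\lesssim\sqrt{q\log n/n}+\tau_n^2$. This proves \eqref{sharp}.

\medskip

Now assume the hypotheses of \eqref{KWbound}. They imply $\nu_1+\nu_4<1/2$ and $\tau_n\lesssim\rho_n\to0$. If $\ell(0,\cdot)\equiv0$, the minimum in \eqref{est} is $0$, so $\hh=0$ has zero risk and there is nothing to prove. Otherwise $0<\sup_y\ell(0,y)\le M_n\le M$. Since $(\mu+1)/(2\mu+3)<1/2$, the remainder in \eqref{sharp} is then $o(\rho_n)$. Finally, $I_n+\rho_n/2\le2I_n\vee\rho_n$. \qed

\subsection{Proof of Remark \ref{rem:as}}\label{pf:as}

Step 3 works for any fixed even power $2p$, starting from
\[
T_i^{2p}-T_{i-1}^{2p}\le2p\,T_i^{2p-1}\xi_i\le2p\,T_{i-q}^{2p-1}\xi_i+4p^2q\,(|T_{i-q}|+q)^{2p-2}.
\]
The function $T_{i-q}^{2p-1}$ has a moderate bound and a moderate Lipschitz constant, so the first term on the right again has expectation at most $1$ for large $n$. Induction on $p$ gives $\max_{i\le n}\E T_i^{2p}\lesssim(nq)^p$. By the Borel--Cantelli lemma, almost surely $T_n/n=o(n^{-\beta})$ for every $\beta<1/2$. The same lemma gives $\|Z_i\|\le i$ for all large $i$, so $e_n=O(1/n)$. Thus $V_n=o(n^{-\beta})$ almost surely in Theorem \ref{thm:gen}.

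Leave aside the trivial case $\ell(0,\cdot)\equiv0$. By the above and the ergodic theorem, $W=o(\rho_n)$ almost surely. Choose $h_n\in\cH_n$ attaining $I_n$ up to $1/n$. Theorem \ref{thm:gen} for the single function $1-\ell(h_n(x),y)/M$ gives $\hR(h_n)\le R(h_n)+o(\rho_n)$ almost surely. By \eqref{basic}, $\exc(\hh)\le I_n+o(\rho_n)$, which is eventually at most $2I_n\vee\rho_n$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

As in the non-mixing autoregression of \cite{andrews}, memory is stored in digits of $X_t$ that $1$-Lipschitz functions hardly see.

\medskip

\noindent\textbf{Step 1: the process.}
Let $n_1\ge2$ and $n_{j+1}\ge2n_j$ be integers to be chosen, and let $a_j=n_j^{-2}$. Let the $Y_t$ be independent uniform signs. For each $j\ge1$, let $(U_{j,t})_{t\in\Z}$ be a stationary sequence of signs which, at each time, is redrawn uniformly with probability $1/(4n_j)$ and is otherwise unchanged. Take all these sequences independent, and put
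\[
X_t=Y_t\sum_{j\ge1}a_jU_{j,t}.
\]
The process $(Z_t)$ is a factor of an i.i.d.\ sequence, hence stationary and ergodic. By symmetry $X_0$ is independent of $Y_0$, so $R(h)=1+\E h(X_0)^2$ when $|h|\le1$. Thus $h^*=0$ and $I_n=0$.

Replace the $U_{j,0}$ by independent copies and keep all the randomness after time $0$. This gives a copy $(X_t',Y_t)_{t\ge1}$ of the future that is independent of the past. The $j$th signs of the two copies agree from the first redraw on, so
\[
\E\Big[\sum_{t\ge1}|X_t-X_t'|\ \Big|\ Z_s,\,s\le0\Big]\le\sum_{j\ge1}2a_j\cdot4n_j\le8.
\]
Hence \textbf{(A4)} holds with $\mathcal C=8$.

\medskip

\noindent\textbf{Step 2: the scales.}
Let $k=\lceil3/\nu_2\rceil$. Choose the $n_j$ successively, so large that for every $j$:
\begin{itemize}
\item[(a)] with probability at least $3/4$, each of the $2^j$ values of $(Y_t,U_{1,t},\ldots,U_{j-1,t})$ has frequency at least $2^{-j-1}$ over $1\le t\le n_j$;
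\item[(b)] $L_{n_j}\ge k$, $N_{n_j}\ge2^j$ and $(k+2)2^j/\log n_j\le2^{-j-5}$;
\item[(c)] $4a_{j+1}\lip(h)\le1/4$ for all $h\in\cH_{n_j}$.
\end{itemize}
The ergodic theorem allows (a), because the law of that vector process depends only on $n_1,\ldots,n_{j-1}$. Condition (c) is a lower bound on $n_{j+1}$.

\medskip

\noindent\textbf{Step 3: overfitting.}
Let $n=n_j$, with $j$ so large that $\lambda_n\le1/\log n$. Every $X_t$ lies in one of the $2^j$ intervals of radius $2a_{j+1}$ centered at $\pm a_1\pm\cdots\pm a_j$. The gaps between these intervals have length at least $a_j=n^{-2}$. With probability at least $1/2$, the event in (a) occurs and $U_{j,1}=\cdots=U_{j,n}$. In that case the intervals correspond bijectively to the values of $(Y_t,U_{1,t},\ldots,U_{j-1,t})$. So each interval holds a fraction at least $2^{-j-1}$ of the sample, and all of its sample points have the same label.

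Let $y_1,\ldots,y_{2^j}$ be these labels from left to right, and $b_1,\ldots,b_{2^j-1}$ the midpoints of the gaps. Since $B_n^k\ge n^3$, the function
\[
h(x)=\frac{y_1+y_{2^j}}2+\sum_{l=1}^{2^j-1}\frac{y_{l+1}-y_l}2\,\sigma\big(B_n^k(x-b_l)\big)
\]
takes values in $[-1,1]$ and fits the sample exactly. Because $\sigma(B_n\sigma(u))=\sigma(B_nu)$, each term is computed by a chain of $k$ neurons. So $h\in\cH_n$, with at most $(k+2)2^j$ nonzero parameters, and $\hR(\hh)\le J_n(h)\le2^{-j-5}$ by (b). Each interval therefore contains a sample point with $|\hh(X_t)-Y_t|\le1/4$. By (c), $|\hh|\ge1/2$ on all the intervals. Thus $\exc(\hh)\ge1/4$ with probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:theta}}

Put $\rho=n^{-2\nu_6}$. We construct $W$ in \eqref{W} by a weighted union bound, as in complexity regularization \cite{barron}. For $h\in\cH_n$, the martingale $\E[n\Delta(h)\mid Z_t,\,t\le i]$, $1\le i\le n$, started from $0$, has increments bounded by $b=M+2\mathcal C$, by \textbf{(A4$'$)}. A centered variable $\xi$ with $|\xi|\le b$ satisfies $\E e^{\rho\xi}\le\cosh(\rho b)\le e^{\rho^2b^2/2}$. Applying this conditionally to each increment (the Azuma--Hoeffding argument) gives
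\begin{equation}\label{azuma}
\E\,e^{n\rho\Delta(h)}\le e^{Cn\rho^2}.
\end{equation}

Next we attach to $h$ a network $\widetilde h$ whose number $k(h)$ of nonzero parameters is controlled by $s=J_n(h)/\lambda_n$. Let $\gamma=1\vee C_\sigma$ and $\Lambda=(N_n+1)B_n\ge2$. If $\gamma s>N_n+1$, take $\widetilde h=h$; then $k(h)\le P_n\lesssim sN_n\log n$. Otherwise, obtain $\widetilde h$ by setting to zero the parameters smaller than $\tau_n$ in absolute value, so that $k(h)\le s$. In this case $\gamma\|\theta(h)\|_1\le\gamma B_ns\le\Lambda$. On the bounded set where $X_0$ takes its values, induction then shows that the outputs of layer $j$ are at most $C\Lambda^j$ in both networks. Their largest difference $d_j$ satisfies $d_j\le\Lambda d_{j-1}+C\tau_n\Lambda^j$, with $d_0=0$. So $|h-\widetilde h|\le C(L_n+1)\tau_n\Lambda^{L_n+1}\lesssim\rho$ on that set.

By \eqref{nus}, $1-2\nu_6-\nu_4-\nu_1>0$. In both cases it follows that $n\rho J_n(h)\ge k(h)\log^3n$ for large $n$. For each $k$, sort the networks $h\in\cH_n$ with $k(h)=k$ by the group of $\widetilde h$ in Lemma \ref{lem:net}(ii), and keep one from each nonempty class. This gives a $C\rho$-net $\mathcal N_k\subset\cH_n$ of these networks with at most $\exp(C(k+1)\log^2n)$ elements. Hence \eqref{W} holds with
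\[
W=C\rho+\frac1{n\rho}\log\sum_{k\ge0}\ \sum_{h\in\mathcal N_k}\exp\big(n\rho\Delta(h)-k\log^3n\big).
\]
Jensen's inequality and \eqref{azuma} give $\E W\lesssim\rho+\log^2n/(n\rho)\lesssim\rho$, since $4\nu_6<1$. The theorem follows from \eqref{basic}. \qed

\end{document}
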